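# A Short Proof of the Dominance Rule for Pickup and Delivery with Minimum and Maximum Ride Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Vehicle Routing Problem with Time Windows and Temporal Synchronized Pickup and Delivery, the time between the pickup and the delivery of each request is bounded from below and from above. Gschwind (2014) derived a dominance rule for the non-elementary column-generation subproblem, assuming the triangle inequality for travel times, the delivery triangle inequality for reduced costs, and a network in which deliveries can be skipped. His proof propagates changes through the scheduling constraints and then repairs a schedule request by request. We give a short, self-contained proof under the same assumptions. It writes down the required schedule as a componentwise maximum of shifted feasible schedules. The proof also shows that one of the two auxiliary functions in the rule is unnecessary. Removing it gives a strictly stronger rule with fewer resources.

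*Key words:* pickup and delivery, ride-time constraints, labeling algorithm, dominance, difference constraints

## 1. Introduction

Column-generation algorithms for *Pickup-and-Delivery Problems* usually generate routes by labeling. They depend on *dominance rules*, which allow a partial path to be discarded because another one can always be completed at no greater cost. With time windows as the only temporal constraints, it is best to serve every node early, and a single time resource suffices (Dumas *et al.*, 1991; Ropke and Cordeau, 2009). Maximum ride times make late pickups desirable. Gschwind and Irnich (2015) handle them by recording a latest delivery time for each request on board.

The *Vehicle Routing Problem with Time Windows and Temporal Synchronized Pickup and Delivery* (VRPTWTSPD) has both minimum and maximum ride times. A completion may now need one pickup to be early and another to be late, and these demands can conflict. The main theoretical result of Gschwind (2014) is a dominance rule that accounts for such conflicts. His Proposition 4 states it as a comparison of functions, and his Proposition 5 as a comparison of finitely many numbers. Our numbering and comparisons refer to that discussion paper; we have not compared it with the journal version (Gschwind, 2015). Later work treats route feasibility testing (Gschwind, 2019) and avoids conflicting scheduling incentives by splitting routes into fragments (van Montfort *et al.*, 2026). We are not aware of a different proof of the rule.

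The original proof bounds the range of one pickup time, given the others, by propagating changes through the constraints in order of their size. It then moves the pickups into place one at a time. Further propagation arguments determine the shapes of the functions in the rule. A case analysis and a proposition of Gschwind and Irnich yield the finite version.

This note makes two contributions. First, we prove both versions without propagation, iterative repair, or case analysis. One explicit schedule gives the functional version, and two more give the reduction to finitely many comparisons. Second, we show that the most complicated function in the rule, the earliest delivery time when all other pickups are late, can be replaced by the ordinary earliest delivery time.

Our only tool is well known. The scheduling constraints are bounds and difference constraints, i.e., a simple temporal problem (Dechter *et al.*, 1991). Their solutions form an $L^\natural$-convex polyhedron, which is closed under certain shifted maxima and minima (Murota, 2003; Moriguchi and Murota, 2021, Section 2.2). We prove this property in a few lines. Building solutions as maxima of shifted vectors is also standard in max-plus algebra (Butkovič, 2010). The way a completion is transferred between labels is due to Dumas *et al.* (1991) and Ropke and Cordeau (2009). Comparing latest delivery times at two points is the idea of Gschwind and Irnich (2015).

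Section 2 fixes the problem and the resources. Section 3 presents the dominance rules, and Section 4 draws conclusions. All proofs are in the Appendix.

## 2. Problem definition and label resources

In this section, we recall the subproblem $SP^{max}_{min}$ and the resources of Gschwind (2014).

### 2.1. Definition of $SP^{max}_{min}$

There are depots $0$ and $2n+1$, pickup nodes $P=\{1,\dots,n\}$, and delivery nodes $D=\{n+1,\dots,2n\}$. Request $i$ goes from node $i$ to node $i+n$. It has a non-negative demand and ride-time bounds $\underline L_i\le\overline L_i$. Node $v$ has a time window $[a_v,b_v]$, where $b_v=\infty$ is allowed.

We keep the original assumptions throughout:

- Travel times $t_{uv}$ are non-negative and satisfy the triangle inequality.
- Reduced costs satisfy the *delivery triangle inequality* (DTI): $\tilde c_{uv}\le\tilde c_{uw}+\tilde c_{wv}$ for $w\in D$.
- The arcs needed to skip a delivery have not been eliminated (see Gschwind, 2014, Section 4).

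Service durations are taken to be zero. This loses nothing, because a non-negative duration can be added to the travel times out of its node and, at a pickup, to both ride-time bounds.

A request is *open* if it has been picked up and not yet delivered. A path $(h_1,\dots,h_q)$ with $h_1=0$ respects *pairing and precedence* if it visits a pickup $i$ only when $i$ is not open, $i+n$ only when $i$ is open, and $2n+1$ only as its last node and with no open request. Paths need not be elementary, so a request may be served repeatedly. A path respects *capacity* if the total demand of the open requests never exceeds the vehicle capacity.

A *feasible schedule* for the path is a vector $T=(\tau_1,\dots,\tau_q)$ with

$$\tau_k+t_{h_kh_{k+1}}\le\tau_{k+1}\qquad k=1,\dots,q-1,\tag{1}$$

$$a_{h_k}\le\tau_k\le b_{h_k}\qquad k=1,\dots,q,\tag{2}$$

$$\underline L_i\le\tau_m-\tau_k\le\overline L_i\qquad\text{if } h_k=i\in P \text{ and } h_m \text{ is the next visit to } i+n.\tag{3}$$

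A path is *feasible* if it respects pairing, precedence, and capacity and has a feasible schedule. A *route* is a path ending at $2n+1$. Problem $SP^{max}_{min}$ asks for a feasible route of minimum reduced cost.

A *label* $\ell$ represents a feasible path $\mathcal P_\ell$. It has a last node $\eta_\ell$, a reduced cost $\tilde c_\ell$, a set $O_\ell$ of open requests, and a set $\mathscr T_\ell$ of feasible schedules. Label $\ell_1$ *dominates* $\ell_2$ if, for every feasible route $(\mathcal P_{\ell_2},Q_2)$, there is a feasible route $(\mathcal P_{\ell_1},Q_1)$ of no greater reduced cost.

### 2.2. Schedules and delivery times

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, and $T\pm\delta$ for $T$ with all entries shifted by $\pm\delta$.

**Lemma 1.** *If $S,T\in\mathscr T_\ell$ and $\delta\ge0$, then $S\vee(T-\delta)$ and $S\wedge(T+\delta)$ belong to $\mathscr T_\ell$. Moreover, $\mathscr T_\ell$ has a componentwise smallest element $E_\ell$.*

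For $T\in\mathscr T_\ell$, let $T[\eta]$ be its last entry. For $i\in O_\ell$, let $T[i]$ be its entry at the last pickup of $i$. The earliest and latest starts of service at $\eta_\ell$ are $t_\ell=E_\ell[\eta]$ and $\tilde b_\ell=\sup_{T\in\mathscr T_\ell}T[\eta]$. For real $t\ge t_\ell$ and $i\in O_\ell$, put

$$\begin{aligned}\mathscr T_\ell(t)&=\{T\in\mathscr T_\ell: T[\eta]\le t\},\\ \mathscr T^i_\ell(t)&=\{T\in\mathscr T_\ell(t): T[j]\le E_\ell[j]\ \ \forall j\in O_\ell\setminus\{i\}\}.\end{aligned}\tag{4}$$

Both sets contain $E_\ell$, and both are compact because (1) bounds every entry by $t$. The delivery-time resources are

$$ed^i_\ell=\max\{a_{i+n},\ t_\ell+t_{\eta_\ell,i+n},\ E_\ell[i]+\underline L_i\},\tag{5}$$

$$ld^i_\ell(t)=\min\Big\{b_{i+n},\ \max_{T\in\mathscr T_\ell(t)}T[i]+\overline L_i\Big\},\tag{6}$$

$$\underline{ld}^i_\ell(t)=\min\Big\{b_{i+n},\ \max_{T\in\mathscr T^i_\ell(t)}T[i]+\overline L_i\Big\}.\tag{7}$$

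They are the earliest delivery time of $i$, its latest delivery time, and its latest delivery time when all other open requests are picked up as early as possible.

The original rule uses one more function, $\overline{ed}^i_\ell(t)$. To define it, consider the schedules in $\mathscr T_\ell(t)$ that maximize $T[j]$ over this set for all $j\in O_\ell\setminus\{i\}$ at once. Such schedules exist by Lemma 1. Replace $E_\ell[i]$ in (5) by the smallest value of $T[i]$ among them. Since $E_\ell$ is the smallest schedule,

$$ed^i_\ell\le\overline{ed}^i_\ell(t)\qquad\forall t\ge t_\ell.\tag{8}$$

We need no other property of $\overline{ed}^i_\ell$.

## 3. Dominance rules for $SP^{max}_{min}$

In this section, we state two rules that do not involve $\overline{ed}^i_\ell$ and then deduce the original ones. All of them include the usual conditions

$$\eta_{\ell_1}=\eta_{\ell_2},\qquad\tilde c_{\ell_1}\le\tilde c_{\ell_2},\qquad t_{\ell_1}\le t_{\ell_2},\qquad O_{\ell_1}\subseteq O_{\ell_2}.\tag{9}$$

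### 3.1. Dominance by comparing functions

Suppose that a completion of $\ell_2$ delivers each request $i\in O_{\ell_1}$ at time $y_i$. To reuse these times, $\ell_1$ must pick up every $i$ within $[y_i-\overline L_i,\ y_i-\underline L_i]$.

Definition (7) supplies a schedule in which $i$ is late and all other open pickups are earliest. We shift this schedule back until its entry for $i$ equals $y_i-\overline L_i$. Taking the maximum with $E_{\ell_1}$ delays $i$ exactly as far as necessary and delays no other open pickup. Hence one maximum over all requests places all pickups at once.

**Proposition 1.** *Label $\ell_1$ dominates $\ell_2$ whenever (9) holds and*

$$ed^i_{\ell_1}\le ed^i_{\ell_2}\quad\text{and}\quad\underline{ld}^i_{\ell_1}(t)\ge ld^i_{\ell_2}(t)\qquad\forall i\in O_{\ell_1},\ t\in[t_{\ell_2},\tilde b_{\ell_2}].\tag{10}$$

### 3.2. Dominance by comparing finitely many values

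The functions in (10) rise with slope one until they reach their supremum. This is part of Lemma 2 of Gschwind (2014). Here it follows from two applications of Lemma 1.

**Lemma 2.** *Let $f$ be $ld^i_\ell$ or $\underline{ld}^i_\ell$, and write $f(\infty)=\sup_t f(t)$. Then*

$$f(t)=\min\{f(t_\ell)+t-t_\ell,\ f(\infty)\}\qquad\forall t\ge t_\ell.$$

Let $B^i_\ell$ and $\underline B^i_\ell$ be the first times at which $ld^i_\ell$ and $\underline{ld}^i_\ell$ reach their suprema ($\infty$ for an unbounded function).

**Proposition 2.** *Label $\ell_1$ dominates $\ell_2$ whenever (9) holds and every $i\in O_{\ell_1}$ satisfies $ed^i_{\ell_1}\le ed^i_{\ell_2}$ as well as*

$$\underline{ld}^i_{\ell_1}(t_{\ell_1})+(t_{\ell_2}-t_{\ell_1})\ge ld^i_{\ell_2}(t_{\ell_2})\quad\text{and}\quad\underline{ld}^i_{\ell_1}(\underline B^i_{\ell_1})\ge ld^i_{\ell_2}(B^i_{\ell_2}).\tag{11}$$

### 3.3. The original rules

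Let $\overline B^i_\ell$ be the time from which $\overline{ed}^i_\ell$ is constant. By (8), the original rules are special cases of Propositions 1 and 2.

**Corollary 1** (Gschwind, 2014, Propositions 4 and 5). *Label $\ell_1$ dominates $\ell_2$ whenever (9) and one of the following conditions hold.*

*(a) For all $i\in O_{\ell_1}$ and $t\in[t_{\ell_2},\tilde b_{\ell_2}]$,*

$$\overline{ed}^i_{\ell_1}(t)\le ed^i_{\ell_2}\quad\text{and}\quad\underline{ld}^i_{\ell_1}(t)\ge ld^i_{\ell_2}(t).$$

*(b) Every $i\in O_{\ell_1}$ satisfies (11) as well as*

$$\overline{ed}^i_{\ell_1}(t_{\ell_1})\le ed^i_{\ell_2}\quad\text{and}\quad\overline{ed}^i_{\ell_1}(\overline B^i_{\ell_1})-\max\{0,\overline B^i_{\ell_1}-\tilde b_{\ell_2}\}\le ed^i_{\ell_2}.$$

In its formula (35), the discussion paper prints $\underline{ld}^i_{\ell_2}(\underline B^i_{\ell_1})$ where (11) has $\underline{ld}^i_{\ell_1}(\underline B^i_{\ell_1})$. This appears to be a misprint. Our proof covers both readings.

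*Comparison of the rules.* Propositions 1 and 2 detect strictly more dominance than Corollary 1. Take three requests $i,j,k$, each with ride-time bounds 40 and 50. Let all travel times be 10, all reduced arc costs be 1, and the capacity be non-binding. Nodes $i$, $k$, and $j$ have time windows $[10,50]$, $[20,20]$, and $[30,100]$. All other windows are $[0,200]$.

Let $\mathcal P_{\ell_1}=(0,i,j)$ and $\mathcal P_{\ell_2}=(0,i,k,j)$. The second path has the feasible completion $(i+n,k+n,j+n,2n+1)$. We have $t_{\ell_1}=t_{\ell_2}=30$ and $\tilde b_{\ell_2}=100$, and (9) holds.

| request | $ed_{\ell_1}$ | $ed_{\ell_2}$ | $\underline{ld}_{\ell_1}(t)$ | $ld_{\ell_2}(t)$ | $\overline{ed}_{\ell_1}(t)$ |
|---|---|---|---|---|---|
| $i$ | 50 | 50 | 70 | 60 | 50 |
| $j$ | 70 | 70 | $t+50$ | $t+50$ | $\min\{t,60\}+40$ |

Table 1: Resources of the two labels for $30\le t\le100$. All functions are constant for $t\ge100$.

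Table 1 shows that both propositions apply. Both conditions of Corollary 1 fail, because $\overline B^j_{\ell_1}=60$ and $\overline{ed}^j_{\ell_1}(60)=100>70$.

*Refinements.* Gschwind (2014) also notes that the bound $E_\ell[j]$ in (4) can be relaxed to $ed^j_\ell-\underline L_j$. Propositions 1 and 2 remain valid with this change. He further suggests lowering $\tilde b_{\ell_2}$. In (10), it may be replaced by any upper bound on the start of service at $\eta_{\ell_2}$ in feasible routes extending $\mathcal P_{\ell_2}$. Both statements are verified at the end of the Appendix.

## 4. Conclusion

Under its original assumptions, the dominance rule for $SP^{max}_{min}$ follows from the closure of feasible schedules under shifted maxima and minima. The interaction between open requests has to be built into the latest delivery times only. A labeling algorithm can therefore omit the resources $\overline{ed}^i_\ell$ and $\overline B^i_\ell$ and still detect every dominance relation given by the original rule. We have not measured the effect on computation times.

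## References

Butkovič, P. (2010). *Max-linear Systems: Theory and Algorithms*. Springer, London.

Dechter, R., Meiri, I., and Pearl, J. (1991). Temporal constraint networks. *Artificial Intelligence*, **49**, 61–95.

Dumas, Y., Desrosiers, J., and Soumis, F. (1991). The pickup and delivery problem with time windows. *European Journal of Operational Research*, **54**(1), 7–22.

Gschwind, T. (2014). A comparison of column-generation approaches to the vehicle routing problem with time windows and temporal synchronized pickup and delivery. Discussion paper 1402, Gutenberg School of Management and Economics, Mainz.

Gschwind, T. (2015). A comparison of column-generation approaches to the synchronized pickup and delivery problem. *European Journal of Operational Research*, **247**(1), 60–71.

Gschwind, T. (2019). Route feasibility testing and forward time slack for the synchronized pickup and delivery problem. *OR Spectrum*, **41**, 491–512.

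Gschwind, T. and Irnich, S. (2015). Effective handling of dynamic time windows and its application to solving the dial-a-ride problem. *Transportation Science*, **49**(2), 335–354.

Moriguchi, S. and Murota, K. (2021). Note on the polyhedral description of the Minkowski sum of two L-convex sets. arXiv:2110.10445.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM, Philadelphia.

Ropke, S. and Cordeau, J.-F. (2009). Branch and cut and price for the pickup and delivery problem with time windows. *Transportation Science*, **43**(3), 267–286.

van Montfort, L., Leitner, M., and Paradiso, R. (2026). An exact algorithm for vehicle routing problems with temporal dependency constraints. arXiv:2604.16064.

## Appendix

### A. Proofs

**Proof of Lemma 1:** Each inequality in (1) and (3) has the form $\tau_k\le\tau_m+c$, so it is unaffected by shifts. If two vectors $U$ and $V$ satisfy it, then $\max\{U_k,V_k\}\le\max\{U_m,V_m\}+c$, and likewise for the minimum. Hence $S\vee(T-\delta)$ and $S\wedge(T+\delta)$ satisfy (1) and (3). Both lie between $S\wedge T$ and $S\vee T$, so they satisfy (2).

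For each position, choose a feasible schedule minimizing that entry. This is possible because $\mathscr T_\ell$ is a non-empty polyhedron bounded from below. The componentwise minimum of these schedules is feasible by the case $\delta=0$, and it is the smallest element. □

**Proof of Proposition 1:** Fix a feasible route $(\mathcal P_{\ell_2},Q_2)$ and a feasible schedule for it. Let $S$ be the part of this schedule on $\mathcal P_{\ell_2}$, and put $t=S[\eta]$. Then $S\in\mathscr T_{\ell_2}(t)$ and $t_{\ell_1}\le t_{\ell_2}\le t\le\tilde b_{\ell_2}$.

For $i\in O_{\ell_1}\subseteq O_{\ell_2}$, let $y_i$ be the time of the first visit to $i+n$ in $Q_2$. Constraints (1)–(3) and the triangle inequality give

$$\max\{a_{i+n},\ t+t_{\eta_{\ell_2},i+n},\ S[i]+\underline L_i\}\le y_i\le\min\{b_{i+n},\ S[i]+\overline L_i\}.$$

Thus $ed^i_{\ell_2}\le y_i\le ld^i_{\ell_2}(t)$. Write $E=E_{\ell_1}$, and let $W^i$ maximize $T[i]$ over $\mathscr T^i_{\ell_1}(t)$. By (5), (10), and (7),

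$$E[i]+\underline L_i\le ed^i_{\ell_1}\le y_i\le\underline{ld}^i_{\ell_1}(t)\le W^i[i]+\overline L_i.\tag{12}$$

*The schedule.* By (12), $\delta_i=W^i[i]+\overline L_i-y_i$ is non-negative. Define

$$T^*=E\vee\bigvee_{i\in O_{\ell_1}}(W^i-\delta_i).\tag{13}$$

Lemma 1, applied once for each $i$, gives $T^*\in\mathscr T_{\ell_1}$. Every term of (13) has last entry at most $t$, so $T^*[\eta]\le t$. For $j\ne i$, definition (4) gives $W^j[i]-\delta_j\le E[i]$. Therefore

$$T^*[i]=\max\{E[i],\ y_i-\overline L_i\}\in[y_i-\overline L_i,\ y_i-\underline L_i]\qquad\forall i\in O_{\ell_1},\tag{14}$$

where the upper bound follows from (12) and $\underline L_i\le\overline L_i$.

*The completion.* Obtain $Q_1$ from $Q_2$ by deleting the first visit to $i+n$ for every $i\in O_{\ell_2}\setminus O_{\ell_1}$. These are exactly the deliveries left without a pickup when $\mathcal P_{\ell_1}$ replaces $\mathcal P_{\ell_2}$, so $(\mathcal P_{\ell_1},Q_1)$ respects pairing and precedence. After each visit of $Q_1$, its open requests are a subset of those of the old route, so it respects capacity. Its reduced cost is no greater, by (9) and the DTI.

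Schedule $\mathcal P_{\ell_1}$ by $T^*$ and keep the old times on $Q_1$. The time windows (2) hold on both parts. Constraints (1) follow from $T^*\in\mathscr T_{\ell_1}(t)$ and the triangle inequality. Constraints (3) are inherited for pairs within $\mathcal P_{\ell_1}$ or within $Q_1$. The remaining pairs belong to the requests in $O_{\ell_1}$, and for these (3) is (14). □

**Proof of Lemma 2:** Let $\mathscr S(t)$ be $\mathscr T_\ell(t)$ if $f=ld^i_\ell$, and $\mathscr T^i_\ell(t)$ if $f=\underline{ld}^i_\ell$. Let $W(t)$ maximize $T[i]$ over $\mathscr S(t)$, and let $g(t)$ be the maximum value. For $s,t\ge t_\ell$ and $\delta=t-t_\ell$,

$$E_\ell\vee(W(t)-\delta)\in\mathscr S(t_\ell)\qquad\text{and}\qquad W(s)\wedge(W(t_\ell)+\delta)\in\mathscr S(t).$$

Indeed, both schedules are feasible by Lemma 1, and their last entries are at most $t_\ell$ and $t$, respectively. They lie below $E_\ell\vee W(t)$ and $W(s)$, respectively, so they also obey the upper bounds on the other pickups when (4) imposes them.

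Reading off the entries for $i$ gives

$$g(t)\le g(t_\ell)+\delta\qquad\text{and}\qquad g(t)\ge\min\{g(s),\ g(t_\ell)+\delta\}.$$

Taking the supremum over $s$ yields $g(t)=\min\{g(t_\ell)+\delta,\ \sup g\}$. By (6) or (7), it follows that $f(t)=\min\{t+k,\ K\}$ for constants $k\in\mathbb R$ and $K\le\infty$. Then $f(\infty)=K$, and

$$\min\{f(t_\ell)+\delta,\ K\}=\min\{t+k,\ K+\delta,\ K\}=f(t).\qquad\square$$

**Proof of Proposition 2:** For $i\in O_{\ell_1}$ and $t\ge t_{\ell_2}$, Lemma 2 and (11) give

$$\begin{aligned}\underline{ld}^i_{\ell_1}(t)&=\min\{\underline{ld}^i_{\ell_1}(t_{\ell_1})+t-t_{\ell_1},\ \underline{ld}^i_{\ell_1}(\underline B^i_{\ell_1})\}\\&\ge\min\{ld^i_{\ell_2}(t_{\ell_2})+t-t_{\ell_2},\ ld^i_{\ell_2}(B^i_{\ell_2})\}=ld^i_{\ell_2}(t).\end{aligned}$$

Thus Proposition 1 applies. □

**Proof of Corollary 1:** Use (8) with $t=t_{\ell_2}$ for (a) and with $t=t_{\ell_1}$ for (b). This gives $ed^i_{\ell_1}\le ed^i_{\ell_2}$ for all $i\in O_{\ell_1}$. Now apply Proposition 1 or Proposition 2, respectively. □

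*The printed variant of (11).* Put $\beta=\underline B^i_{\ell_1}$. The printed term $\underline{ld}^i_{\ell_2}(\beta)$ is defined only if $\beta\ge t_{\ell_2}$. In that case, Lemma 2 and the first inequality of (11) give

$$\underline{ld}^i_{\ell_1}(\beta)=\underline{ld}^i_{\ell_1}(t_{\ell_1})+\beta-t_{\ell_1}\ge ld^i_{\ell_2}(t_{\ell_2})+\beta-t_{\ell_2}\ge ld^i_{\ell_2}(\beta)\ge\underline{ld}^i_{\ell_2}(\beta).$$

So the printed condition implies (11).

*The refinements in Section 3.3.* Suppose that (4) uses the bounds $ed^j_\ell-\underline L_j$. Since $E_\ell$ obeys them, the proof of Lemma 2 is unchanged. In the proof of Proposition 1, (14) becomes

$$y_i-\overline L_i\le T^*[i]\le\max\{ed^i_{\ell_1}-\underline L_i,\ y_i-\overline L_i\}\le y_i-\underline L_i,$$

again by (12). Proposition 2 follows as before. Finally, the proof of Proposition 1 uses (10) only at a time $t$ taken from a feasible route extending $\mathcal P_{\ell_2}$. Any upper bound on such times can therefore replace $\tilde b_{\ell_2}$.
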